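# A Short Proof of Consistency for Projected Stochastic Lanczos Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace of an inverse matrix is often estimated by running a few Lanczos steps from each of several random vectors. Projected Stochastic Lanczos Quadrature (P-SLQ), due to Fifen, Karambal and Hennig, does this on the orthogonal complement of a Krylov subspace. Their main theorem gives exponentially small bias, variance at the Monte Carlo rate, and almost sure convergence. Its proof quotes an error bound for Gauss quadrature and applies the Hanson–Wright inequality twice. We prove the whole theorem without either tool. The value of a probe is the squared length of an orthogonal projection, so Pythagoras' theorem and the binomial theorem bound its relative error. The error of P-SLQ is therefore at most that of exact Monte Carlo sampling plus a deterministic term, and each assertion follows in a few lines. The argument also gives an explicit constant and slightly stronger bounds.

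**Keywords:** Lanczos algorithm, Stochastic trace estimation, Orthogonal projection, Consistency.

## 1 Introduction

The total variance of a Gaussian distribution is the trace of its inverse precision matrix. In large Bayesian models this matrix is available only through products with vectors. The Lanczos algorithm (Lanczos, 1950) then approximates the inverse on a small Krylov subspace, and the variance in the other directions must be estimated separately. Fifen et al. (2026), cited below as FKH, introduced P-SLQ for this purpose. Their main guarantee is its consistency (FKH, Theorem 20).

That proof starts from an *absolute* quadrature error bound for unit vectors, stated without proof as their Theorem 19. A Gaussian probe is not a unit vector, so the bound is multiplied by a random, unbounded squared length. This second source of randomness needs its own moment calculation and its own concentration inequality.

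We work with the *relative* error. It is easy to bound directly, and it is preserved when nonnegative numbers are averaged. Let $t$ be the target trace, $\hat t_{N,l}$ the estimate from $N$ probes of depth $l$, and $H_N$ the average of the exact quadratic forms of the same probes. We obtain, for every realization,

$$
|\hat t_{N,l}-t|\le |H_N-t|+4\rho_\perp^{-2l}\,t,
$$

where $\rho_\perp$ is the rate in FKH. The first term does not depend on the depth, and the second is not random.

**Contributions.**

1. **A self-contained proof.** We prove all three parts of the consistency theorem, including the quadrature bound that it quotes (Lemma 1 and Theorem 2). The only probabilistic tools are the mean and variance of a squared standard normal variable, the triangle inequality in $L^2$, and the strong law of large numbers.

2. **Explicit bounds.** The unspecified constant of FKH can be taken to be four divided by the smallest eigenvalue on the complement. The bias is never positive, and its relative size is at most $4\rho_\perp^{-2l}$.

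Section 2 compares the argument with earlier ones, and Section 3 defines the estimator. Section 4 treats one probe, Section 5 proves the theorem, and Section 6 concludes.

## 2 Related Work

The ingredients come from two lines of work. The single-probe estimate is classical, and our contribution is the short route from the Lanczos recurrence to the full theorem.

### 2.1 Krylov Methods for Quadratic Forms

The usual analysis identifies the Lanczos value with a Gauss rule for a spectral measure (Golub and Meurant, 2010). It then combines polynomial exactness with the Chebyshev expansion of an analytic function (Ubaru et al., 2017), and FKH follow this route. In the form given by Cortinovis and Kressner (2022), the error for a unit vector is at most $4M_\varrho\varrho^{-2l}/(1-\varrho^{-1})$. Here $M_\varrho$ bounds the function on the Bernstein ellipse of parameter $\varrho$. For $1/x$, the ellipse with $\varrho=\rho_\perp$ passes through the pole, so the stated rate needs a further argument.

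A second route reaches that rate. It identifies the Gauss error for $1/x$ with the squared energy error of conjugate gradients (Golub and Strakoš, 1994; Strakoš and Tichý, 2002), and then uses the Chebyshev bound for that method (Saad, 2003). Li et al. (2016) derive relative error bounds in this way, and Potapczynski et al. (2021) give the sign and rate of the truncation error.

Lemma 1 is this known estimate. Its proof is the best-approximation argument for conjugate gradients, applied directly to the probe value, with the Chebyshev polynomial written as a binomial sum. Neither identification is needed.

### 2.2 Stochastic Trace Estimation

The average $H_N$ is the estimator of Girard (1989) and Hutchinson (1989). Han et al. (2017) combine it with a fixed polynomial approximation to obtain relative guarantees for the trace of an inverse. Chen and Hallman (2023, Theorem 3.2) prove bias and variance bounds of the same shape as those of FKH. They use normalized probes orthogonal to a Krylov space, and an absolute quadrature error. Cortinovis and Kressner (2022) point out that Gaussian probes need extra treatment because they are unbounded. The comparison inequality above removes that need for the inverse.

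The proof in FKH is the only earlier proof of the full theorem that we know. It compares with ours as follows.

| Step | FKH | This paper |
|---|---|---|
| Error of one probe | Spectral measure, Gauss rule, quoted error theorem | Pythagoras and the binomial theorem |
| Bias and variance | Random remainder, moments of the probe length | Deterministic remainder |
| Joint limit in $N$ and $l$ | Hanson–Wright twice, union bound, Borel–Cantelli | Strong law for $H_N$ |

## 3 Matrix-Free Trace Estimation via Lanczos

### 3.1 Problem Statement

Let $A\in\mathbb R^{d\times d}$ be symmetric positive definite, with smallest eigenvalue $\lambda_d$. Let $Q_m\in\mathbb R^{d\times m}$, $m<d$, have orthonormal columns and be fixed before the probes are drawn. In FKH it is a Krylov basis, but this plays no role here. Arithmetic is exact throughout. Put

$$
P_m^\perp=I-Q_mQ_m^\top,\qquad A_{m,\perp}=P_m^\perp AP_m^\perp,\qquad \mathcal H=\operatorname{range}(P_m^\perp),\qquad n=d-m.
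$$

Let $B$ be the restriction of $A_{m,\perp}$ to $\mathcal H$, whose matrix FKH call $T_{m,\perp}$. Write its eigenvalues as $b=\mu_1\ge\dots\ge\mu_n=a$. Since $v^\top Bv=v^\top Av$ on $\mathcal H$, we have $a\ge\lambda_d>0$. The target trace $t$ and the Frobenius norm $F$ satisfy

$$
t=\operatorname{tr}(A_{m,\perp}^+)=\sum_{j=1}^n\mu_j^{-1}\le\frac na,
\qquad
F^2=\|A_{m,\perp}^+\|_F^2=\sum_{j=1}^n\mu_j^{-2}\le\frac n{\lambda_d^2}.
\tag{1}
$$

We use the constants

$$
\rho_\perp=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad
\eta_l=4\rho_\perp^{-2l},\qquad
C_{\rho_\perp}=\frac4a,
\tag{2}
$$

with $\rho_\perp^{-1}=0$ when $a=b$. This is the rate of FKH, because $b/a$ is their complement condition number $\kappa^\perp(m)$.

### 3.2 The Re-projected Lanczos Algorithm

Given a nonzero $u\in\mathcal H$, start from $v_0=0$, $\beta_0=0$, $v_1=u/\|u\|$, and iterate

$$
\alpha_j=v_j^\top Av_j,\qquad
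\beta_jv_{j+1}=P_m^\perp(Av_j-\alpha_jv_j-\beta_{j-1}v_{j-1}),
\tag{3}
$$

where $\beta_j$ is the norm of the right-hand side. Stop at $j=l$, or earlier if $\beta_j=0$. Let $V=[v_1,\dots,v_j]$ at that point. Let $\Theta$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_j$ and off-diagonal $\beta_1,\dots,\beta_{j-1}$. The computed and exact values of the probe are

$$
S_l(u)=\|u\|^2e_1^\top\Theta^{-1}e_1,\qquad X(u)=u^\top B^{-1}u.
$$

Every $v_j$ lies in $\mathcal H$, so (3) reads $Bv_j=\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1}$. If $v_1,\dots,v_j$ are orthonormal, then $v_i^\top Bv_j=(Bv_i)^\top v_j$ equals $\beta_{j-1}$ for $i=j-1$ and vanishes for $i<j-1$. By induction, (3) is Gram–Schmidt orthogonalization of $Bv_j$ against $v_1,\dots,v_j$. Hence

$$
\Theta=V^\top BV,\qquad V^\top u=\|u\|e_1,\qquad
\operatorname{range}(V)=\operatorname{span}\{u,Bu,\dots,B^{l-1}u\}.
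\tag{4}
$$

This also holds after an early stop, since $\operatorname{range}(V)$ is then invariant under $B$.

Now draw independent $\xi_1,\xi_2,\ldots\sim\mathcal N(0,I_d)$. The probes $u_i=P_m^\perp\xi_i$ are independent standard Gaussian vectors in $\mathcal H$, almost surely nonzero. The P-SLQ estimator and its exact counterpart are

$$
\hat t_{N,l}=\frac1N\sum_{i=1}^NS_l(u_i),\qquad H_N=\frac1N\sum_{i=1}^NX(u_i).
$$

## 4 Truncation Error on the Krylov Complement

**Lemma 1 (Relative error of one probe).** *For every nonzero $u\in\mathcal H$ and every $l\ge1$,*

$$
0\le S_l(u)\le X(u),\qquad X(u)-S_l(u)\le\eta_l\,X(u).
$$

**Proof.** Put $z=B^{-1/2}u$ and $W=B^{1/2}V$. By (4), $\Pi=W(W^\top W)^{-1}W^\top$ is the orthogonal projector onto $\operatorname{span}\{Bz,\dots,B^lz\}$, and

$$
X(u)=\|z\|^2,\qquad S_l(u)=u^\top V(V^\top BV)^{-1}V^\top u=\|\Pi z\|^2.
$$

This gives the first claim.

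If $p$ is a real polynomial of degree at most $l$ with $p(0)\neq0$, then $z-p(B)z/p(0)$ lies in the range of $\Pi$. Since $\Pi z$ is the point of that range nearest to $z$, Pythagoras' theorem gives

$$
X(u)-S_l(u)=\|z-\Pi z\|^2\le\frac{\|p(B)z\|^2}{p(0)^2}\le X(u)\max_{a\le x\le b}\frac{p(x)^2}{p(0)^2}.
\tag{5}
$$

Take

$$
p(x)=\sum_{k=0}^l\binom{2l}{2k}(b-x)^{l-k}(a-x)^k.
$$

For $x\in[a,b]$, the binomial theorem shows that $p(x)$ is the real part of $(\sqrt{b-x}+\mathrm i\sqrt{x-a})^{2l}$, so $|p(x)|\le(b-a)^l$. It also gives

$$
2p(0)=(\sqrt b+\sqrt a)^{2l}+(\sqrt b-\sqrt a)^{2l}\ge(\sqrt b+\sqrt a)^{2l}.
$$

Thus $|p(x)|/p(0)\le2\rho_\perp^{-l}$ on $[a,b]$, and (5) gives the second claim. ∎

A unit vector $u\in\mathcal H$ has $X(u)\le1/a$. Lemma 1 therefore contains Theorem 19 of FKH, with the constant in (2):

$$
\bigl|u^\top A_{m,\perp}^+u-e_1^\top\Theta^{-1}e_1\bigr|\le C_{\rho_\perp}\rho_\perp^{-2l}\qquad(\|u\|=1).
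\tag{6}
$$

## 5 Statistical Guarantees for P-SLQ

### 5.1 Consistency and Convergence

The following is Theorem 20 of FKH, with $n=d-m$. The sign of the bias and the bounds involving $\eta_lt$ are additional.

**Theorem 2 (P-SLQ Consistency).** *Let $N,l\ge1$, and take the constants in (2).*

*(i)* **Bias:**

$$
0\le t-\mathbb E[\hat t_{N,l}]\le\eta_lt\le C_{\rho_\perp}\rho_\perp^{-2l}\,n.
$$

*(ii)* **Variance:** *With $r_l=C_{\rho_\perp}\rho_\perp^{-2l}(n+1)/(\sqrt2F)$,*

$$
\operatorname{Var}[\hat t_{N,l}]
\le\frac{(\sqrt2F+\eta_lt)^2}{N}
\le\frac{\bigl(\sqrt2F+C_{\rho_\perp}\rho_\perp^{-2l}(n+1)\bigr)^2}{N}
\le\frac{2n\lambda_d^{-2}}{N}(1+r_l)^2.
$$

*As $l\to\infty$, we have $r_l\to0$, and the first two bounds tend to the Monte Carlo variance $2F^2/N$.*

*(iii)* **Almost sure convergence:** *For fixed $l$, the estimate $\hat t_{N,l}$ converges almost surely to $\mathbb E[S_l(u_1)]$ as $N\to\infty$, and this limit is within $C_{\rho_\perp}\rho_\perp^{-2l}n$ of $t$. For every sequence $l_N\to\infty$, the estimate $\hat t_{N,l_N}$ converges almost surely to $t$.*

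**Proof.** In an orthonormal eigenbasis of $B$, we have $X(u_1)=\sum_jg_j^2/\mu_j$ with independent standard normal $g_j$. Each $g_j^2$ has mean $1$ and variance $2$, so $X(u_1)$ has mean $t$ and variance $2F^2$.

**Step 1: Comparison with exact sampling.** Averaging Lemma 1 over the probes gives $\hat t_{N,l}=\theta H_N$, for a random $\theta\in[0,1]$ with $1-\theta\le\eta_l$. Since $\hat t_{N,l}-t=\theta(H_N-t)-(1-\theta)t$, it follows that

$$
|\hat t_{N,l}-t|\le|H_N-t|+\eta_lt.
\tag{7}
$$

**Step 2: Bias.** Take expectations in $0\le H_N-\hat t_{N,l}\le\eta_lH_N$. The last inequality in (i) follows from $t\le n/a$.

**Step 3: Variance.** Apply the triangle inequality in $L^2$ to (7) with $N=1$:

$$
\sqrt{\operatorname{Var}[S_l(u_1)]}\le\|S_l(u_1)-t\|_{L^2}\le\|X(u_1)-t\|_{L^2}+\eta_lt=\sqrt2F+\eta_lt.
$$

Independence of the probes gives the first bound in (ii). The second follows from the last inequality in (i). It equals $2F^2(1+r_l)^2/N$, so (1) gives the third. The limits follow from $\rho_\perp^{-1}<1$.

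**Step 4: Almost sure convergence.** For fixed $l$, the variables $S_l(u_i)$ are independent, identically distributed and integrable. The strong law and (i) give the first claim. The strong law also gives $H_N\to t$ almost surely. On this event, the right-hand side of (7) tends to zero along every sequence $l_N\to\infty$. ∎

### 5.2 Variants and Sample Complexity

Nothing in this subsection is needed for Theorem 2. The two remarks cover choices left open in the statement of FKH, and the corollary recovers their Corollary 22.

**Remark 3 (Other constants).** The bounds stated by FKH remain true for any other constant $C'$ for which (6) holds. Indeed, homogeneity gives $0\le X(u)-S_l(u)\le C'\rho_\perp^{-2l}\|u\|^2$. As in their proof, $\mathbb E\|u_1\|^2=n$ and $\mathbb E\|u_1\|^4=n(n+2)\le(n+1)^2$. So $X(u_1)-S_l(u_1)$ has mean at most $C'\rho_\perp^{-2l}n$ and standard deviation at most $C'\rho_\perp^{-2l}(n+1)$. The first fact is their bias bound. The second gives their variance bound, because standard deviations are subadditive.

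**Remark 4 (Fresh probes).** Part (iii) also holds if the $N$ probes are redrawn for each $N$, with any dependence between the batches. Cantelli's classical argument then replaces the strong law. An average $\bar Y_N$ of $N$ independent copies of a centered variable $Y$ with finite fourth moment satisfies

$$
\mathbb E[\bar Y_N^4]=\frac{N\,\mathbb E[Y^4]+3N(N-1)(\mathbb E[Y^2])^2}{N^4}\le\frac{3\,\mathbb E[Y^4]}{N^2}.
$$

Thus $\sum_N\bar Y_N^4$ has finite mean, and $\bar Y_N\to0$ almost surely. This applies after centering to both $X(u_1)$ and $S_l(u_1)$, since $0\le S_l(u_1)\le X(u_1)\le\|u_1\|^2/a$.

**Corollary 5 (Sample complexity).** *Let $0<\varepsilon\le n/\lambda_d$ and $0<\delta<1$. If*

$$
C_{\rho_\perp}\rho_\perp^{-2l}\,n\le\frac\varepsilon2
\qquad\text{and}\qquad
N\ge\frac{32\,n}{\lambda_d^2\varepsilon^2}\log\frac2\delta,
$$

*then $\Pr(|\hat t_{N,l}-t|\le\varepsilon)\ge1-\delta$.*

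**Proof.** Since $\eta_lt\le\varepsilon/2$, inequality (7) reduces the claim to the usual Chernoff bound for $H_N$ (compare Cortinovis and Kressner, 2022). For a standard normal $g$ and $|x|\le1/4$,

$$
\log\mathbb E\,e^{x(g^2-1)}=-x-\tfrac12\log(1-2x)=\sum_{k\ge2}\frac{(2x)^k}{2k}\le2x^2.
$$

By independence and (1), $\mathbb E\,e^{sN(H_N-t)}\le\exp(2Ns^2n/\lambda_d^2)$ for $|s|\le\lambda_d/4$. The values $s=\pm\varepsilon\lambda_d^2/(8n)$ lie in this range, and Markov's inequality gives

$$
\Pr\bigl(|H_N-t|>\varepsilon/2\bigr)\le2\exp\Bigl(-\frac{N\varepsilon^2\lambda_d^2}{32n}\Bigr)\le\delta.\qquad∎
$$

## 6 Conclusion

A truncated Lanczos run replaces the squared length of $B^{-1/2}u$ by the squared length of an orthogonal projection of it, and loses at most a fraction $4\rho_\perp^{-2l}$. Keeping this loss in relative form reduces the consistency of P-SLQ to elementary facts about one ordinary sample mean. The projection identity is specific to the inverse and assumes exact arithmetic, which is the setting of the original theorem.
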